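# Tight Rates for Truthful Distributed Nash Equilibrium Seeking with Scalar Actions and Private Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast players can find a Nash equilibrium over a network when payments must remove every profitable unilateral deviation from the algorithm. We treat strongly monotone games with scalar actions, private smooth convex local costs, and a public smooth coupling with a fixed, strongly connected dependency graph. The network has no cut vertex. We prove that a geometric rate is possible exactly when the coupling has a weighted potential, with weights of either sign. For every other coupling, the best worst-case error of a deterministic protocol after $k$ first-order oracle calls has order $k^{-2}$ if the Jacobian is diagonally symmetrizable everywhere, and $k^{-1}$ otherwise. For randomized protocols that are truthful for every random seed, the orders are $k^{-5/2}$ and $k^{-3/2}$, up to logarithms. The same orders hold for $k$ transmitted bits in the non-symmetrizable case, and for a class of nonlinear Cournot games with at least three firms.

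## 1 Introduction

Salehisadaghiani, Shi and Pavel (2019) gave an inexact-ADMM algorithm by which players who hear only from their neighbours reach the Nash equilibrium (NE) of a strongly monotone game. They stated an $o(1/k)$ rate for squared residuals. Later methods converge geometrically (Tatarenko et al., 2018; Bianchi et al., 2020).

These guarantees presume that players who choose their actions selfishly send their messages obediently. Yet a Cournot firm can run the algorithm with an understated production cost and so push its rivals to produce less. The ADMM paper closes by asking for incentives that make the exchange of states and auxiliary variables truthful. *We determine the best convergence rate that is compatible with such incentives.*

Each cost is the sum of a private local term and a public coupling term, and arbitrary payments are allowed. Under Assumptions 1–3 below, the number of oracle calls needed for accuracy $\delta$ is decided by the Jacobian $Q(x)$ of the public part of the pseudo-gradient.

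| Type | $\operatorname{diag}(\lambda)Q(x)$ is symmetric | Deterministic | Randomized, truthful for every seed |
|---|---|---|---|
| I | for a constant $\lambda$ | $O(\log(1/\delta))$ | $O(\log(1/\delta))$ |
| II | only for a varying $\lambda(x)$ | $\Theta(\delta^{-1/2})$ | $\tilde\Theta(\delta^{-2/5})$ |
| III | for no $\lambda$, at some $x$ | $\Theta(\delta^{-1})$ | $\tilde\Theta(\delta^{-2/3})$ |

Here $\lambda$ has nonzero entries. The bounds hold for each coupling of the given type, in the worst case over private costs. The upper bounds are attained with exact truthfulness, and the lower bounds persist if a deviation may gain $\delta^2$. Without incentives, $O(\log(1/\delta))$ calls suffice for all three types.

***Related Works.*** Faithful distributed algorithms are known for social-welfare problems (Parkes and Shneidman, 2004; Tanaka et al., 2013), where the payments of Groves (1973) apply. In NE seeking, Gadjov and Pavel (2021) study resilience to adversarial messages. The existence of truthful payments for monotone scalar allocations, and their integral form, are classical (Myerson, 1981).

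Fadel and Segal (2009) asked how much communication payments add. Dobzinski and Ron (2021) and Rubinstein et al. (2021) proved exponential gaps for specially built choice rules that must be implemented exactly. Assadi et al. (2020) separated truthful from non-truthful approximation in combinatorial auctions.

The closest work is the three-player construction of Dobzinski and Ron, which hides a set intersection in Myerson's integral. We use the same idea. What is new is that such a problem can be embedded in *every* coupling of type II or III, that it survives approximation of both the equilibrium and the incentives, and that the resulting exponents are optimal. They coincide with the classical exponents for integrating functions with one or two bounded derivatives (Bakhvalov, 1959).

Section 2 states the problem and Section 3 gives a truthful algorithm. Section 4 proves the lower bounds and the main theorems. Section 5 gives examples and Section 6 concludes.

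### 1.1 Notations and Background

The $i$-th unit vector is $e_i$ and $\|\cdot\|$ is the Euclidean norm. Constants $C$, and those in $O$ and $\Theta$, depend only on the public data, including $N$ and the network. A tilde hides logarithmic factors.

A matrix $Q$ is *symmetrizable* if $\operatorname{diag}(\lambda)Q$ is symmetric for some $\lambda$ with nonzero entries. Its digraph has an arc $j\to k$ when $j\ne k$ and $Q_{jk}\ne0$. If this digraph is strongly connected, Kolmogorov's criterion says that $Q$ is symmetrizable if and only if

$$Q_{i_1i_2}Q_{i_2i_3}\cdots Q_{i_ri_1}=Q_{i_2i_1}Q_{i_3i_2}\cdots Q_{i_1i_r}\tag{1}$$

for all distinct $i_1,\dots,i_r$ with $r\ge3$. Indeed, (1) makes the digraph symmetric, because every arc lies on a cycle. The ratios $\lambda_k/\lambda_j=Q_{jk}/Q_{kj}$ along a spanning tree then determine $\lambda$ up to scale, and (1) gives the remaining equalities.

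Suppose that Alice holds $\sigma\in\{0,1\}^n$ and Bob holds $\tau\in\{0,1\}^n$, and let $d_H$ be their Hamming distance. Each of the following tasks needs at least $n/C$ bits.

- **(F1)** Distinguishing $d_H=0$ from $d_H\ge n/4$ deterministically. Hoeffding's inequality and a greedy choice give $e^{n/8}$ words at pairwise distance at least $n/4$. The corresponding inputs $(\sigma,\sigma)$ must have distinct transcripts.
- **(F2)** Distinguishing $d_H\le n/2-\sqrt n$ from $d_H\ge n/2+\sqrt n$ with probability at least $2/3$, using shared randomness (Chakrabarti and Regev, 2012).

## 2 Problem Statement

There are $N\ge2$ players, with action profiles in $\Omega=[0,1]^N$ and costs

$$J_i(x)=c_i(x_i)+U_i(x).$$

The coupling $U=(U_i)$ is public, while $c_i$ is known only to player $i$. Put $H_i=\partial U_i/\partial x_i$ and let $Q(x)$ be the Jacobian of $H$. The pseudo-gradient has components $F_i(x)=c_i'(x_i)+H_i(x)$.

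**Assumption 1.** Each $U_i$ is $C^3$ near $\Omega$, and $H$ is $\mu$-strongly monotone on $\Omega$. Each $c_i$ ranges over the class $\mathcal C$ of convex $C^1$ functions on $[0,1]$ with $c_i(0)=0$, $|c_i'|\le B$ and $c_i'$ $\ell$-Lipschitz. Here $\ell>0$ and $B\ge\ell+\max_{x\in\Omega}\|H(x)\|_\infty$.

The game then has a unique NE $x^*$. By strong monotonicity, changing every $c_j'$ by at most $\epsilon$ moves it by at most $\sqrt N\epsilon/\mu$.

**Assumption 2.** Each off-diagonal entry of $Q(x)$ vanishes either everywhere or nowhere on $\Omega$. The resulting digraph is strongly connected.

**Assumption 3.** The undirected communication graph $G_c$ is connected, and so is $G_c-i$ for every player $i$.

Assumption 3 is used only for the upper bounds.

**Definition 1.** The coupling has *type III* if $Q(x)$ is not symmetrizable at some $x\in\Omega$. Otherwise the weights $\lambda(x)$, normalized by $\lambda_1=1$, are unique and $C^1$. The coupling has *type I* if they are constant and *type II* if they are not. We set

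$$\nu=2\ \text{ for type II},\qquad \nu=1\ \text{ for type III}.$$

Type I means that $\operatorname{diag}(\lambda)H=\nabla W$ for a potential $W$.

**Definition 2.** A *protocol* prescribes each player's messages as functions of its private cost and its past observations. A public rule maps the transcript of all messages to actions $x\in\Omega$ and payments $p\in\mathbb R^N$. The *loss* of player $i$ is $J_i(x)+p_i$. The protocol is

- *$\delta$-accurate* if $\|x-x^*\|\le\delta$ for every $c\in\mathcal C^N$ when all players comply;
- *$\epsilon$-truthful* if, for every $c\in\mathcal C^N$, no player can lower its loss by more than $\epsilon$ by changing its messages while the others comply.

*Truthful* means $0$-truthful. A *randomized* protocol first draws a public seed. It must be $\epsilon$-truthful for every seed, and its accuracy is measured by $\mathbb E\|x-x^*\|$.

Payments need not balance. We measure the worst-case cost of a compliant run in two ways.

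- **Calls.** The prescribed strategies access $c_j$ only through the oracle $t\mapsto(c_j(t),c_j'(t))$. Communication is free and may use real numbers.
- **Bits.** Players may compute anything from their own costs, and transmitted bits are counted. The transcript so far determines who sends the next bit to whom.

**Example 1 (Nash–Cournot game).** Let $X=\sum_jx_j$ and $U_i=\frac q2x_i^2-x_iP(X)$. Assume that the price $P$ is $C^3$ with $P'<0$, and that

$$g_i(x):=-P'(X)-x_iP''(X)>0\quad\text{on }\Omega.$$

Take $q\ge0$ large enough for strong monotonicity. Then $Q=(q-P')I+g\mathbf 1^T$, so $\lambda_j=g_1/g_j$. This ratio equals $1$ when $x_1=x_j$, so it is constant exactly when $P''\equiv0$. The coupling therefore has type I for affine prices and type II otherwise.

## 3 Distributed Truthful Algorithm

Fix a player $i$. For $t\in[0,1]$, let $z(t)\in\Omega$ be the profile in which $i$ plays $t$ and the others are in equilibrium given $t$. Define

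$$\phi_i(t)=H_i(z(t)),\qquad \Phi_i(t)=\int_0^t\phi_i(s)\,ds.$$

These depend only on $c_{-i}$.

**Lemma 1.** Under Assumptions 1 and 3:

(a) $z$ is $C$-Lipschitz, and $c_i+\Phi_i$ is $\mu$-strongly convex with minimizer $x_i^*$.

(b) For $j\ne i$, $F_j(z(t))\dot z_j(t)=0$ almost everywhere.

(c) The players can compute $x^*$ within $\epsilon\le1/2$ using $O(\log(1/\epsilon))$ calls and bits. The players other than $i$ can do the same for $z(t)$ inside $G_c-i$.

*Proof.* (a) Let $u=z(t)-z(s)$. For $j\ne i$, the equilibrium conditions and convexity of $c_j$ give $(H_j(z(t))-H_j(z(s)))u_j\le0$. Hence

$$\mu\|u\|^2\le(t-s)(\phi_i(t)-\phi_i(s))\le C|t-s|\,\|u\|.$$

As $\|u\|\ge|t-s|$, this gives the Lipschitz bound and strong convexity. Since $z(x_i^*)=x^*$, the NE condition of player $i$ is the optimality condition for $c_i+\Phi_i$.

(b) If $F_j(z(t))\ne0$, then near $t$ the coordinate $z_j$ stays at an endpoint of $[0,1]$.

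(c) We use shrinking quantizers, as in Tsitsiklis and Luo (1987). For a suitable public step-size, the projected pseudo-gradient map $T$ contracts by a factor $r_0<1$. Fix $r\in(r_0,1)$ and iterate

$$x^{k+1}=x^k+r^k\operatorname{trunc}\big((T(x^k)-x^k)/r^k\big),$$

where trunc rounds each coordinate toward zero. The iterates stay in $\Omega$, and $\|x^{k+1}-x^*\|\le r_0\|x^k-x^*\|+\sqrt N r^k$. The error is therefore $O(r^k)$, and the rounded integers are bounded. Relaying them to all players costs $O(1)$ bits per iteration. The same argument applies with $x_i$ fixed. ∎

The other players will offer player $i$ a price list close to $\Phi_i$. Let $\Delta=2^{-L}$ and $\mathcal T=\{0,\Delta,\dots,1\}$. A *price list* is a function $\pi_i:\mathcal T\to\mathbb R$ that depends only on $c_{-i}$ and the seed. Its *slope error* is

$$\gamma_i=\max_{t\in\mathcal T\setminus\{1\}}\frac{|(\pi_i-\Phi_i)(t+\Delta)-(\pi_i-\Phi_i)(t)|}{\Delta}.$$

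Each player is assigned one neighbour as its auditor. Ill-formed messages are replaced by defaults.

---

**Algorithm 1** (with window radius $R$)

1. The players compute $x^*$ within $\Delta$. Each player $i$ rounds its coordinate to $t_i\in\mathcal T$ and sends $t_i$ to its auditor.
2. For each $i$, the other players evaluate $\pi_i$ on the window $\mathcal T\cap[t_i-R,t_i+R]$, communicating inside $G_c-i$. The auditor sends these prices to $i$.
3. Player $i$ declares to its auditor an action $x_i$ that minimizes $c_i+\pi_i$ on the window.
4. The other players send their actions to that auditor through $G_c-i$. The auditor charges $p_i=\pi_i(x_i)-U_i(x)$.

---

**Remark 1.** Excluding a player from the computation of its own prices is a standard device (Parkes and Shneidman, 2004). The difficulty here is to evaluate a few prices cheaply while controlling the slope of the entire list.

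**Lemma 2.** Suppose that $\gamma_i\le\bar\gamma$ for all players, costs and seeds, and let $R=\bar\gamma/\mu+3\Delta$. Then Algorithm 1 is truthful, and $|x_i-x_i^*|\le\gamma_i/\mu+\Delta$.

*Proof.* Let $t$ minimize $c_i+\pi_i$ over all of $\mathcal T$. If $t-\Delta>x_i^*+\gamma_i/\mu$, then Lemma 1(a) gives $(c_i+\Phi_i)'>\gamma_i$ on $[t-\Delta,t]$. The point $t-\Delta$ would then be strictly better. The other side is symmetric, so $|t-x_i^*|\le\gamma_i/\mu+\Delta$. In a compliant run the window thus contains every global minimizer.

Now let $i$ deviate arbitrarily, including as a relay or an auditor. This cannot change $\pi_i$, or the delivery of $x_{-i}$ to its own auditor. Its loss is therefore $c_i(x_i)+\pi_i(x_i)$ for some $x_i\in\mathcal T$. Compliance attains the minimum of this expression. ∎

**Proposition 1.** Let Assumptions 1–3 hold and $\delta\le1/2$. Algorithm 1 can be made truthful and $\delta$-accurate at the following cost, in calls and bits simultaneously:

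- $O(\log(1/\delta))$ for type I, deterministically;
- $O(\delta^{-1/\nu})$ for types II and III, deterministically;
- $\tilde O(\delta^{-2/(2\nu+1)})$ for types II and III, with randomization.

*Proof.* See Appendix A.

## 4 Complexity Analysis

We start with an approximate form of Myerson's identity. Fix a profile $c$ and $a\in(0,1]$ such that $c_1(t)+bt$ belongs to $\mathcal C$ for all $b\in[0,a]$. Let $x(b)$ be the NE when player 1 has this cost, and put

$$M(c)=\int_0^a x_1(b)\,db.$$

**Lemma 3.** Consider a $\delta$-accurate, $\delta^2$-truthful protocol with $\delta\le1$. Let $Y(b)$ be the loss of player 1 in the compliant run with parameter $b$. Then, using the same seed in both runs,

$$\mathbb E\,|Y(a)-Y(0)-M(c)|\le5\delta.$$

*Proof.* Let $\hat x_1(b)$ be the output action. A player with parameter $b'$ can imitate one with parameter $b$, so

$$Y(b')\le Y(b)+(b'-b)\hat x_1(b)+\delta^2.$$

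Let $m=\lceil1/\delta\rceil$ and $b_l=la/m$. Applying this inequality in both directions gives

$$\frac am\sum_{l=1}^{m}\hat x_1(b_l)-2\delta\ \le\ Y(a)-Y(0)\ \le\ \frac am\sum_{l=0}^{m-1}\hat x_1(b_l)+2\delta.$$

Accuracy gives $\mathbb E\,\frac am\sum_{l=0}^m|\hat x_1(b_l)-x_1(b_l)|\le2\delta$. By Lemma 1(a), whose proof uses only Assumption 1, $x_1(b)$ is nonincreasing. Both of its Riemann sums are therefore within $a/m\le\delta$ of $M(c)$. ∎

Two runs of a truthful protocol thus reveal an integral over a whole path of equilibria. To show that this integral is hard to compute, we need the following algebraic fact.

**Lemma 4.** Let $Q$ have a strongly connected digraph, and let $A=(Q+\operatorname{diag}d)^{-1}$, viewed as a rational function of $d\in\mathbb R^N$.

(a) For every vector $u\ne0$, the function $u^TAe_1$ is not identically zero.

(b) If $Q$ is not symmetrizable then, after relabelling the players,
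$$\chi=A_{12}A_{23}A_{31}-A_{13}A_{32}A_{21}$$
is not identically zero.

*Proof.* See Appendix B.

**Lemma 5.** Let Assumptions 1 and 2 hold, with a coupling of type II or III. After relabelling, there is $a\in(0,1]$ such that the following holds for all large $n$. There are profiles $c^{\sigma,\tau}$, indexed by $\sigma,\tau\in\{0,1\}^n$, which are admissible in Lemma 3, share the same $c_1$, and satisfy

$$M(c^{\sigma,\tau})=f_1(\sigma)+f_2(\tau)+\Gamma\,\sigma^T\tau,\qquad |f_1|\le1,\quad|\Gamma|\ge n^{-\nu-1}/C.\tag{2}$$

Moreover:

(i) The answer to any oracle call is determined by one pair $(\sigma_k,\tau_k)$, where $k$ depends only on the call.

(ii) For type III, and for Example 1 with $N\ge3$ and non-affine $P$, we can arrange that $c_2$ depends only on $\sigma$, $c_3$ only on $\tau$, and the other costs on neither.

*Proof.* Write $A(x,d)=(Q(x)+\operatorname{diag}d)^{-1}$ and $\rho=A_{12}/A_{21}$.

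*Step 1: a base point.* We choose $x^0\in(0,1)^N$ and $d^0\in(0,\ell)^N$ at which the following quantities are nonzero.

- *Type III:* $A_{21}$, $A_{31}$ and $\chi$. By continuity, (1) fails at an interior point, and we apply Lemma 4 there.
- *Type II:* $A_{21}$ and $\nabla\lambda_2^TAe_1$. We relabel so that $\lambda_2$ is nonconstant, and apply Lemma 4(a) at a point where $\nabla\lambda_2\ne0$.
- *Example 1:* $A_{21}$, $A_{31}$ and $P''(X)$, again by Lemma 4(a).

A suitable $d^0$ exists because finitely many nonzero rational functions are simultaneously nonzero on a dense set. Fix a compact convex neighbourhood $\mathcal N\subset(0,1)^N\times(0,\ell)^N$ of $(x^0,d^0)$ on which these quantities do not vanish. In the general type II case, the perturbation of player 3 below is omitted.

*Step 2: perturbed costs.* Define base costs by $\bar c_j(0)=0$ and

$$\bar c_j'(t)=-H_j(x^0)+d_j^0(t-x_j^0).$$

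Their equilibrium path $\bar x(b)$ starts at $x^0$. For small $b$ it is $C^2$, with derivative $-Ae_1$. Choose $a\le\min\{1,\ell-d_1^0\}$ so small that $(\bar x(b),d^0)$ is interior to $\mathcal N$ for $b\in[0,a]$. For $j=2,3$, the map $\bar x_j$ then has a $C^2$ inverse $\beta_j$.

Fix a nonzero smooth function $\omega\ge0$ with compact support in $(0,1)$. Put $\psi=\omega'$ for type III and $\psi=\omega$ otherwise. For $h=a/n$, $\eta>0$ and $k=0,\dots,n-1$, let

$$w_k(t)=\eta h^2\psi(\beta_2(t)/h-k),\qquad v_k(t)=\eta h^2\omega(\beta_3(t)/h-k),$$

extended by zero. For $\sigma,\tau\in[0,1]^n$, set

$$c_2=\bar c_2+\sum_k\sigma_kw_k,\qquad c_3=\bar c_3+\sum_k\tau_kv_k,$$

and keep the other base costs. From now on, the constants in $O(\cdot)$ are independent of $\eta,n,k,\sigma,\tau$.

Each player's bumps have disjoint supports, first derivatives $O(\eta h)$ and second derivatives $O(\eta)$. For small $\eta$ the costs therefore lie in $\mathcal C$, and $x(b)=\bar x(b)+O(\eta h)$. The pair $(x(b),d)$ with $d_j=c_j''(x_j(b))$ stays in $\mathcal N$. We evaluate $A$ and $\rho$ at this pair.

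*Step 3: a first-variation formula.* The bumps vanish near the cell endpoints, so $x(kh)=\bar x(kh)$. Also $\partial_bx=-Ae_1$, so $x_2$ and $x_3$ are strictly monotone in $b$. Hence only the $k$-th bumps matter for $b\in[kh,(k+1)h]$, and

$$M=\sum_kM_k(\sigma_k,\tau_k),\qquad M_k=\int_{kh}^{(k+1)h}x_1\,db.$$

Differentiating the equilibrium equation gives

$$\partial_{\sigma_k}x_1=-A_{12}w_k'(x_2)=\rho\,\partial_b[w_k(x_2)].$$

In the variable $y=\beta_2(x_2)/h-k$, which increases from $0$ to $1$ across the cell, this reads

$$\partial_{\sigma_k}M_k=\int_{kh}^{(k+1)h}\rho\,\partial_b[w_k(x_2)]\,db=\eta h^2\int_0^1\rho\,\psi'(y)\,dy.\tag{3}$$

Since $\beta_j(x_j)=b+O(\eta h)$, we also have

$$\beta_3(x_3)/h-k=y+O(\eta).\tag{4}$$

Put $\Gamma_k=M_k(1,1)-M_k(1,0)-M_k(0,1)+M_k(0,0)$.

*Step 4: type III.* From $\partial A/\partial d_3=-Ae_3e_3^TA$ we get

$$\partial\rho/\partial d_3=\chi/A_{21}^2.$$

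Fix $\sigma_k$ and $y$, which fixes $x_2$ and $d_2$. Changing $\tau_k$ from $0$ to $1$ moves $x$ by $O(h)$ and changes $d_3$ by $v_k''(x_3)$. Along the base path $\beta_3'=-1/A_{31}$. By (4), $\rho$ therefore changes by

$$\eta\kappa_k\,\omega''(y)+O(\eta^2+h),\qquad \kappa_k=\frac{\chi}{(A_{21}A_{31})^2}\Big|_{(\bar x(kh),d^0)}.$$

Substitute this in (3), with $\psi'=\omega''$, and integrate over $\sigma_k$:

$$\Gamma_k=\eta^2h^2\Big(\kappa_k\int_0^1(\omega'')^2+O(\eta+h/\eta)\Big).$$

Fix $\eta$ small and then take $n$ large. All $\Gamma_k$ have the same sign, and $|\Gamma_k|\ge n^{-2}/C$.

*Step 5: type II.* The matrix $\operatorname{diag}(\lambda)(Q+\operatorname{diag}d)$ is symmetric, and hence so is its inverse. This gives $\rho=\lambda_2(x)$. Integration by parts in (3) yields

$$\partial_{\sigma_k}M_k=\int_{kh}^{(k+1)h}w_k(x_2)\,\nabla\lambda_2^TAe_1\,db.$$

The second factor has constant sign and is bounded away from zero. Also $w_k\ge0$ and $dy/db\le C/h$, so $\int w_k(x_2)\,db\ge\eta h^3/C$. For fixed $\eta$, the differences $M_k(1)-M_k(0)$ thus have the same sign and magnitude at least $n^{-3}/C$.

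*Step 6: Example 1.* Again $\rho=\lambda_2=g_1/g_2$. At fixed $\sigma_k$ and $y$, implicit differentiation gives

$$\partial_{\tau_k}x=-v_k'(x_3)\,u,\qquad u=Ae_3-\frac{A_{23}}{A_{21}}Ae_1.$$

Here $u_2=0$. With $s_j=q-P'+d_j>0$, we have

$$(\operatorname{diag}s+g\mathbf 1^T)u=e_3-(A_{23}/A_{21})e_1.$$

Row 2 gives $\mathbf 1^Tu=0$. Rows $3,\dots,N$ then give $u=(e_3-e_1)/s_3$. Moving along $u$ preserves $X$ and $x_2$, so $\nabla\lambda_2^Tu=P''/(g_2s_3)$. By (3) and (4),

$$\Gamma_k=\eta^2h^3\Big(\frac{P''}{g_2s_3A_{31}}\Big|_{(\bar x(kh),d^0)}\int_0^1(\omega')^2+O(\eta+h)\Big).$$

For small fixed $\eta$ and large $n$, all $\Gamma_k$ have the same sign, and $|\Gamma_k|\ge n^{-3}/C$.

*Step 7: equal coefficients.* In Steps 4 and 6, multiply each $w_k$ by a factor in $(0,1]$ so that every $\Gamma_k$ equals the one of least magnitude. The intermediate value theorem permits this. Restricting to binary $\sigma,\tau$ gives (2), with $f_1(\sigma)=M(c^{\sigma,0})$, together with (i) and (ii).

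In Step 5, equalize the differences in the same way, and give player 2 the $k$-th bump exactly when $\sigma_k\tau_k=1$. This gives (2) with constant $f_1$ and $f_2=0$, together with (i). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, with a coupling of type II or III. On any communication graph and for all small $\delta$, every $\delta$-accurate, $\delta^2$-truthful protocol needs at least

$$\delta^{-1/\nu}/C\ \text{ calls if deterministic},\qquad \delta^{-2/(2\nu+1)}/C\ \text{ calls if randomized}.$$

The same bounds hold for bits if the coupling has type III, or is that of Example 1 with $N\ge3$ and non-affine $P$.

*Proof.* Let the protocol have cost $K$. Alice, holding $\sigma$, and Bob, holding $\tau$, simulate it on $c^{\sigma,\tau}$ for $b=0$ and $b=a$.

When calls are counted, they answer each call by exchanging $\sigma_k$ and $\tau_k$, using Lemma 5(i). When bits are counted, Alice supplies the messages of player 2 and Bob those of player 3, using Lemma 5(ii). After at most $4K$ bits, both know the two transcripts and hence $Y(a)-Y(0)$.

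Alice then sends $\mathbf 1^T\sigma$ and the integer nearest to $f_1(\sigma)/\Gamma$, which takes $O(\log n)$ bits. By Lemma 3 and (2), Bob can estimate

$$d_H=\mathbf 1^T\sigma+\mathbf 1^T\tau-2\sigma^T\tau$$

with expected error at most $10\delta/|\Gamma|+1\le C\delta n^{\nu+1}+1$.

In the deterministic case, take $n$ to be a small constant times $\delta^{-1/\nu}$. The error is then below $n/8$, so Bob solves (F1). In the randomized case, take $n$ to be a small constant times $\delta^{-2/(2\nu+1)}$. The expected error is then at most $\sqrt n/3$, and Bob solves (F2) by Markov's inequality. In both cases $4K+O(\log n)\ge n/C$. ∎

**Remark 2.** The proof uses only deviations in which one player adds a linear term to its cost and otherwise complies. No consistency check can detect them.

**Remark 3.** Some restriction on private information is necessary. Suppose that player 1 could also hold a private term $b'x_2$ with $b'\in[0,1]$, which does not affect the NE. Applying the argument of Lemma 3 to the four sides of $[0,a]\times[0,1]$ gives $|x_2(a)-x_2(0)|\le20\delta$. For the base costs in Lemma 5 the left side is a positive constant. For small $\delta$, no $\delta$-accurate, $\delta^2$-truthful protocol then exists at any cost.

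### 4.1 Optimal Convergence Rates

Proposition 1 and Theorem 1 together give the classification.

**Theorem 2.** Let Assumptions 1–3 hold. As $k\to\infty$, the best worst-case accuracy of a truthful protocol with $k$ calls is as follows.

1. For type I, it is $O(e^{-k/C})$.
2. For type II, it is $\Theta(k^{-2})$ for deterministic protocols and $\tilde\Theta(k^{-5/2})$ for randomized ones.
3. For type III, it is $\Theta(k^{-1})$ for deterministic protocols and $\tilde\Theta(k^{-3/2})$ for randomized ones.

With $k$ bits in place of $k$ calls, statements 1 and 3 remain true. Statement 2 remains true for Example 1 with $N\ge3$ and non-affine $P$.

**Remark 4.** One iteration of the inexact ADMM makes $N$ calls. Run it for $k$ iterations with any public parameters, and attach any payment rule based on the entire history of actions, estimates and dual variables. Let $\mathrm{err}_k$ be the worst-case error, and $\mathrm{gain}_k$ the largest profit from a unilateral deviation. For types II and III, Theorem 1 gives

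$$\mathrm{err}_k+\sqrt{\mathrm{gain}_k}\ \ge\ k^{-\nu}/C.$$

This applies equally to every deterministic method with a bounded number of calls per iteration.

**Remark 5.** Theorem 1 requires truthfulness for every seed. It does not cover protocols that are truthful only in expectation over hidden coins, for which sampling is known to make payments cheap (Babaioff et al., 2015; Dobzinski and Ron, 2021). The bit bound also does not extend to all of type II. With two players, the opponent of $i$ can compute $\Phi_i$ alone.

## 5 Examples

### 5.1 Nash–Cournot game

With affine prices, Example 1 admits truthful NE seeking at a geometric rate. The networked Cournot model with affine prices in Salehisadaghiani et al. (2019) also has a symmetric Jacobian, so it has type I when its dependency graph is connected.

Now take $P(X)=P_0-X-\varepsilon X^2$, $q=1$ and $N\ge3$. The hypotheses of Example 1 hold for all small $\varepsilon>0$. For each such $\varepsilon$, deterministic truthful NE seeking costs $\Theta(\delta^{-1/2})$ calls or bits. An arbitrarily small curvature of the price thus destroys the geometric rate.

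### 5.2 A weakly coupled cycle

Let three players communicate over a triangle, with

$$J_i(x)=c_i(x_i)+\tfrac12x_i^2+\varepsilon x_ix_{i+1},\qquad0<\varepsilon<1,$$

where indices are taken modulo 3. The two sides of (1) are $\varepsilon^3$ and $0$, so the coupling has type III. For small $\varepsilon$ and $\ell$, the condition number is arbitrarily close to 1. Obedient players need $O(\log(1/\delta))$ bits, whereas an optimal deterministic truthful protocol needs $\Theta(1/\delta)$.

## 6 Conclusions

Under Assumptions 1–3, truthful NE seeking converges geometrically in the number of oracle calls exactly when the coupling has a signed weighted potential. For all other couplings we found the optimal polynomial rate, up to logarithms in the randomized case. The obstruction is that truthful payments reveal an integral over equilibria that are never played. We have not treated vector actions, budget balance, or the optimal dependence of the constants on the network.

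## Appendix A. Proof of Proposition 1

Fix a player $i$, and normalize the weights, when they exist, by $\lambda_i=1$. All communication below takes place in $G_c-i$. We first construct a Lipschitz function $\Psi$, depending only on $c_{-i}$, whose derivative approximates $\phi_i$.

**Type I.** Let $\operatorname{diag}(\lambda)H=\nabla W$, and use the Groves-type formula

$$\Psi(t)=W(z(t))+\sum_{j\ne i}\lambda_jc_j(z_j(t)).$$

Lemma 1(b) gives $\Psi'=\phi_i$ almost everywhere.

**A sketch of the costs.** For types II and III, let $h=1/n$. Each $j\ne i$ announces the integers $\lfloor c_j(kh)/h^2\rfloor$ for $k=0,\dots,n$. The first is $0$, the next is $O(n)$, and their second differences are bounded by $\ell+2$. This takes $O(n)$ calls and bits.

By a fixed public rule, everyone selects $\tilde c_j\in\mathcal C$ with the same integers. The difference $c_j-\tilde c_j$ is at most $h^2$ in magnitude at the nodes, and its derivative is $\ell$-Lipschitz. By the mean value theorem,

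$$|c_j'-\tilde c_j'|=O(h),\qquad|c_j-\tilde c_j|=O(h^2).\tag{5}$$

Let $\tilde z,\tilde F,\tilde\phi_i,\tilde\Phi_i$ correspond to the sketched costs. Evaluating them needs no further calls or communication. Strong monotonicity gives $u:=z-\tilde z=O(h)$. We claim that $\Psi$ can be chosen with

$$|\Psi'-\phi_i|=O(n^{-\nu})\quad\text{almost everywhere}.\tag{6}$$

**Type III.** Take $\Psi=\tilde\Phi_i$. Then (6) follows from $u=O(h)$.

**Type II.** We add a local correction. For $j\ne i$, define

$$E_j=c_j(z_j)-\tilde c_j(\tilde z_j)+\tfrac12\big(H_j(z)+H_j(\tilde z)\big)u_j,$$

and let

$$\Psi=\tilde\Phi_i+\sum_{j\ne i}\lambda_j(\tilde z)E_j.$$

By (5), $E_j=F_j(z)u_j+O(h^2)$. The equilibrium conditions give $F_j(z)u_j\le0\le\tilde F_j(\tilde z)u_j$, and these two quantities differ by $O(h^2)$. Hence $E_j=O(h^2)$.

Put $v=(\dot z+\dot{\tilde z})/2$, which is bounded, and $Q=Q(\tilde z)$. Applying Lemma 1(b) to both paths gives, almost everywhere,

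$$\begin{aligned}\dot E_j&=-\big(H_j(z)-H_j(\tilde z)\big)v_j+\tfrac12u_j\,\tfrac{d}{dt}\big(H_j(z)+H_j(\tilde z)\big)\\&=(Qv)_ju_j-(Qu)_jv_j+O(h^2).\end{aligned}$$

Since $\operatorname{diag}(\lambda(\tilde z))Q$ is symmetric,

$$\sum_{j=1}^N\lambda_j(\tilde z)\big[(Qv)_ju_j-(Qu)_jv_j\big]=0.$$

The term $j=i$ equals $-(Qu)_i$, because $u_i=0$ and $v_i=\lambda_i=1$. Therefore

$$\sum_{j\ne i}\lambda_j(\tilde z)\dot E_j=(Qu)_i+O(h^2)=\phi_i-\tilde\phi_i+O(h^2).$$

The functions $\lambda_j(\tilde z(t))$ are $C$-Lipschitz and $E_j=O(h^2)$, so differentiating the weights adds only $O(h^2)$. This proves (6).

**Deterministic lists.** In every case, Lemma 1(c) and one value of each $c_j$ give an approximation $\hat\Psi(t)$ within $\Delta^2$ of $\Psi(t)$, at cost $O(L)$. We use a fixed deterministic routine whose output is a multiple of $\Delta^2$. Thus $\pi_i=\hat\Psi$ is a price list, independent of the requested window.

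For types II and III, take $n=\lceil\Delta^{-1/\nu}\rceil$. In all three cases $\gamma_i=O(\Delta)$, so the window has $O(1)$ points. Lemma 2, with $\Delta$ of order $\delta/C$, gives the deterministic bounds.

**Randomized lists.** Take $\Delta$ within a factor 2 of $n^{-\nu-1/2}$, so that $L=O(\log n)$. Let $\hat\phi(t)$ be a deterministic approximation of $\phi_i(t)$ within $\Delta$. On the grid cell $[t,t+\Delta]$, define

$$r(t)=\hat\phi(t)-\frac{\hat\Psi(t+\Delta)-\hat\Psi(t)}{\Delta}.$$

By (6), $r=O(n^{-\nu})$. Each value of $r$ costs $O(L)$.

Split the $2^L$ cells recursively into dyadic blocks. Write $\bar r_S$ for the mean of $r$ on a block $S$, and $S_0,S_1$ for its halves. The Haar expansion is

$$r=\bar r_{\rm all}+\sum_{|S|\ge2}\tfrac12(\bar r_{S_0}-\bar r_{S_1})(\mathbf 1_{S_0}-\mathbf 1_{S_1}).$$

Obtain $\hat r$ by replacing each mean over more than $n$ cells with the mean of $n$ independent uniform samples from that block. The samples are fixed by the seed. Set

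$$\pi_i(t)=\hat\Psi(t)+\Delta\sum_{s\in\mathcal T,\ s<t}\hat r(s),$$

rounded to a multiple of $\Delta^2$.

If $Z$ is the largest sampling error, then $\gamma_i\le(L+1)Z+O(\Delta)$. For every seed, $Z=O(n^{-\nu})$. There are fewer than $2^{L+1}$ blocks, so Hoeffding's inequality and a union bound give $\mathbb EZ=O(n^{-\nu}\sqrt{L/n})$.

Apply Lemma 2 with $\bar\gamma=O(Ln^{-\nu})$. The protocol is truthful for every seed, and its expected error is $O(L^{3/2}n^{-\nu-1/2})$. The window has $w=O(L\sqrt n)=O(n)$ points.

A Haar term contributes to $\pi_i(t)$ only when $t$ is interior to its block. At the level with block size $s$, at most $2+w/s$ blocks are therefore needed for the whole window. Each requires at most $\min\{s,2n\}$ values of $r$. This is $O(n)$ values per level, for a total cost of $O(nL^2)$. Choosing $n=\tilde O(\delta^{-2/(2\nu+1)})$ completes the proof. ∎

## Appendix B. Proof of Lemma 4

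Put $\zeta_j=1/(Q_{jj}+d_j)$. For small $\zeta$, the Neumann series gives

$$A_{jk}=\sum_{j=i_0\to\cdots\to i_m=k}(-1)^m\,Q_{i_0i_1}\cdots Q_{i_{m-1}i_m}\,\zeta_{i_0}\cdots\zeta_{i_m},$$

where the sum runs over walks in the digraph. In each part it suffices to find one nonzero coefficient.

(a) Among the vertices with $u_k\ne0$, choose $k$ at least distance from vertex 1, and take a shortest path from $k$ to 1. No other vertex of this path has a nonzero entry of $u$. The monomial of the path can therefore occur only in the term $u_kA_{k1}$. A walk from $k$ to 1 with this monomial has minimal length, so it visits the vertices in order of decreasing distance. It is the chosen path, and the coefficient is nonzero.

(b) Take a shortest cycle violating (1). Label it $1,2,\dots,r$ so that its forward product is nonzero.

We claim that it has no chord. Suppose that $Q_{jk}\ne0$ for nonconsecutive vertices $j,k$ of the cycle. The arc $j\to k$, followed by the forward path from $k$ to $j$, is a shorter cycle of length at least 3 with nonzero product. It satisfies (1), so $Q_{kj}\ne0$. The arc $k\to j$, followed by the forward path from $j$ to $k$, also satisfies (1). Multiplying the two equalities and cancelling $Q_{jk}Q_{kj}$ gives (1) for the original cycle, a contradiction.

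Now consider the monomial $\zeta_1^2\zeta_2^2\zeta_3^2\zeta_4\cdots\zeta_r$. In $A_{12}A_{23}A_{31}$, it arises from cycles that visit each of $1,\dots,r$ once, with $1,2,3$ in this cyclic order. Without chords, only the forward cycle qualifies. In $A_{13}A_{32}A_{21}$, only the backward cycle can qualify. The coefficient in $\chi$ is thus $(-1)^r$ times the difference of the two sides of (1), which is nonzero. ∎
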